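# Population and Test Utilities Agree at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-decomposable metric can be maximized on the population (PU) or in expectation on a given test set (ETU). Dembczyński et al. (2017) proved that the two optima are asymptotically interchangeable in binary classification, provided that the metric is monotonic and Lipschitz and the class probability has a density. We remove the monotonicity and density assumptions, weaken Lipschitzness to continuity, and allow any number of labels coupled by a budget on the predictions per instance. We bound the gap by an explicit sum over labels, with no logarithm and no factor depending on the number of labels or on the budget. The bound is optimal up to an absolute constant. For the macro-averaged F-measure with label priors $p_j$ and $n$ test instances, it is the average of $\min\{1,(np_j)^{-1/2}\}$. If the budget is replaced by an arbitrary constraint, no such bound holds.

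## 1. Introduction

Classifiers for retrieval, tagging and recommendation are often judged by the F-measure, the Jaccard index, or averages of these over many labels. Such metrics pool all predictions before producing a score, so there are two meanings of an optimal prediction. Population Utility (PU) applies the metric to the expected confusion matrix of a classifier. Expected Test Utility (ETU) fixes $n$ test inputs and averages the metric over their unknown labels. An ETU predictor sees the whole test set, while a PU classifier treats each input alone. We ask how much this difference can matter.

Ye et al. (2012) showed that it vanishes asymptotically for the binary F-measure. Theorem 1 of Dembczyński et al. (2017) extends this to binary metrics that are TP monotonic and $p$-Lipschitz, when the class probability has a density. Their argument gives a gap of order $L_p\sqrt{\log n/n}$, where the Lipschitz constant $L_p$ is of order $1/p$ for the F-measure with prior $p$. They leave multilabel classification to future work.

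Multilabel prediction with a budget of $k$ labels per instance has since been studied under ETU (Schultheis et al., 2023) and, separately, under PU (Schultheis et al., 2024). The closest comparison of the two frameworks that we know is by Kotłowski et al. (2026). They show that the expected ETU optimum is at most the PU optimum for concave metrics. They also give an online method with ETU and PU regret of order $n^{-1/2}$ for a single ratio of linear functions. Macro-averaged F and Jaccard belong to neither class, and a budget prevents treating their labels one at a time.

**Contributions:**

- We prove the equivalence for every distribution, every number of labels, every budget and every continuous metric of the label-wise confusion matrices. In the binary case, this also removes the logarithm from the earlier rate. For the F-measure, the expected gap improves from $\sqrt{\log n}/(p\sqrt n)$ to $1/\sqrt{np}$ (Section 3.1).
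- We give a matching lower bound, and show that the theorem fails for general constraints on the predicted label set (Section 3.2).
- We convert ETU-optimal predictions into a classifier whose PU regret has the same rate, using unlabeled inputs and no evaluations of the metric (Section 4).

## 2. Preliminaries and Setup

Examples $(x,y)\in X\times\{0,1\}^m$ are drawn i.i.d. from $\mathbb P$. The $m$ labels of one example may be arbitrarily dependent. Let $\eta_j(x)=\mathbb P(y_j=1\mid x)$ and $p_j=\mathbb P(y_j=1)$. As in the original theorem, we compare optimal predictions, so $\eta$ is taken as known.

For integers $0\le k_-\le k_+\le m$, the allowed predictions are
$$\mathcal S=\Big\{s\in\{0,1\}^m:\ k_-\le \textstyle\sum_j s_j\le k_+\Big\}.$$
We say there is *no budget* if $k_-=0$ and $k_+=m$. Binary classification is the case $m=1$ with no budget. Multiclass prediction has $k_-=k_+=1$.

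A *classifier* is a map $h:X\to\operatorname{conv}\mathcal S$. On input $x$, it independently draws a prediction from $\mathcal S$ with mean $h(x)$. Without a density, randomization can be necessary for optimality (Singh & Khim, 2022).

Given test inputs $\boldsymbol x=(x_1,\dots,x_n)$, write $Pf=\mathbb E f(x)$ and $P_nf=\frac1n\sum_i f(x_i)$. The confusion matrices of $h$ are described by
$$c(h)=(u_j,v_j,p_j)_{j\le m},\qquad u_j=P(h_j\eta_j),\quad v_j=Ph_j .$$
The set $\mathcal K$ of all $c(h)$ is convex and compact, being a continuous affine image of a weakly compact convex subset of $L^2$. A *metric* is a bounded measurable function $\Phi$ of $m$ feasible triples $(u_j,v_j,p_j)$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1. The Two Utilities

**Definition 1 (PU).** Let $\mathrm{PU}(h)=\Phi(c(h))$. We write $h^*$ for any maximizer and $\mathrm{PU}^*$ for the maximum. We assume it is attained, as it is whenever $\Phi$ is continuous on $\mathcal K$.

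For predictions $\boldsymbol s\in\mathcal S^n$, let $\hat c(\boldsymbol s)$ have coordinates
$$\hat u_j=\frac1n\sum_i s_{ij}y_{ij},\qquad \hat v_j=\frac1n\sum_i s_{ij},\qquad \hat p_j=\frac1n\sum_i y_{ij}.$$
Replacing $y_{ij}$ by $\eta_j(x_i)$ gives the semi-empirical statistics $\tilde c(\boldsymbol s)=(\tilde u_j,\tilde v_j,\tilde p_j)_j$. Further replacing $s_{ij}$ by $h_j(x_i)$ defines $\tilde c(h)$.

**Definition 2 (ETU).** Let $\mathrm{ETU}(\boldsymbol s)=\mathbb E_{\boldsymbol y|\boldsymbol x}\Phi(\hat c(\boldsymbol s))$. We write $\boldsymbol s^*$ for any maximizer over $\mathcal S^n$ and $\mathrm{ETU}^*$ for the maximum. For a classifier, $\mathrm{ETU}(h)$ is the average of $\mathrm{ETU}(\boldsymbol s)$ over its random predictions on $\boldsymbol x$.

To have a population utility, $\boldsymbol s^*$ must be extended beyond the test inputs. The binary theorem uses a threshold on $\eta$ for this. The multilabel counterpart ranks affine scores (Schultheis et al., 2024).

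For $\theta=(a_j,b_j)_j\in\mathbb R^{2m}$, put
$$z_j(x)=a_j\eta_j(x)+b_j,\qquad f_\theta(x)=\max_{s\in\mathcal S}\sum_j s_jz_j(x).$$
Let $h_\theta(x)$ select the labels with the largest scores, breaking ties by index. The number selected is the number of nonnegative scores, clipped to $[k_-,k_+]$. Then $h_\theta(x)$ attains the maximum defining $f_\theta(x)$. Let $\mathcal H$ be the set of finite mixtures of the classifiers $h_\theta$.

**Definition 3 (Extension).** An *extension* of $\boldsymbol s$ is any $h\in\mathcal H$ with $\tilde c(h)=\tilde c(\boldsymbol s)$.

Extensions always exist and can be found from the test set alone. Indeed, each vertex of the polytope $\operatorname{conv}\{\tilde c(\boldsymbol s):\boldsymbol s\in\mathcal S^n\}$ is the unique maximizer of some $\sum_j(a_j\tilde u_j+b_j\tilde v_j)$, and therefore equals $\tilde c(h_\theta)$. Narasimhan et al. (2015) use mixtures of this kind in multiclass learning. In the binary case, a threshold classifier $\mathbb 1_{\eta\ge\tau}$ is an extension of its own predictions.

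### 2.2. Regular Performance Metrics

Fix weights $w_j\ge0$ and scales $\rho_j\in[\max\{p_j,1/n\},1]$, and define
$$d(c,c')=\sum_j w_j\left(|u_j-u_j'|+|p_j-p_j'|+\frac{\rho_j\,|v_j-v_j'|}{\max\{\rho_j,v_j,v_j'\}}\right).$$
With $\rho_j=1$ this is a weighted $\ell_1$ distance. Smaller scales describe metrics, such as the F-measure, that become less sensitive to $v_j$ as it grows.

**Definition 4 (Regularity).** Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. The metric $\Phi$ is *$(w,\rho,\omega)$-regular* if
$$|\Phi(c)-\Phi(c')|\le\omega(d(c,c'))$$
for all $c\in\mathcal K$ and all feasible $c'$. The parameters may depend on $\mathbb P$ and $n$.

Our bounds are expressed through
$$\varepsilon=\sum_{j=1}^m w_j\sqrt{\rho_j/n}.$$

A binary metric is *$p$-Lipschitz* if $|\Phi(c)-\Phi(c')|\le L_p\|c-c'\|_1$, where $L_p$ may depend on the prior $p$ in $c$. Such a metric is regular with $w=L_p$, $\rho=1$ and $\omega(t)=t$. The macro-average of an $L$-Lipschitz binary metric has $w_j=L/m$, so $\varepsilon=L/\sqrt n$ for every $m$.

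**Proposition 1.**

*(i) If $\Phi$ is continuous at every point of $\mathcal K$, it is regular with $w_j=\rho_j=1$ and a function $\omega$, independent of $n$, that tends to $0$ at $0$.*

*(ii) Let $\Phi$ be the macro-average of*
$$F_\beta=\frac{(1+\beta^2)u}{\beta^2p+v},\qquad \text{Jaccard}=\frac{u}{p+v-u},\qquad\text{or}\qquad \text{recall}=\frac up,$$
*with $0/0=0$. Then $\Phi$ is regular with parameters for which $\omega(C\varepsilon)=O(R_n)$, where*
$$R_n=\frac1m\sum_j\min\Big\{1,\frac1{\sqrt{np_j}}\Big\}.$$
*The implied constant depends only on $\beta$.*

*Proof.* (i) Let $\omega_0(t)$ be the supremum of $|\Phi(c)-\Phi(c')|$ over $c\in\mathcal K$ and $\|c-c'\|_1\le t$. By compactness, $\omega_0(t)\to0$ as $t\to0$. Take $\omega(t)=\inf_{r>0}\{\omega_0(r)+2t\sup|\Phi|/r\}$.

(ii) Each binary metric is a ratio $N/D$ of linear functions with $0\le N\le D$. For $D>0$,
$$\frac ND-\frac{N'}{D'}=\frac{N-N'-(N'/D')(D-D')}{D}.$$
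By symmetry, the absolute difference is at most $(|N-N'|+|D-D'|)/\max\{D,D'\}$. For $F_\beta$ and Jaccard, $D$ is at least a constant times $\max\{p,v\}$. For recall, $D=p$ and $v$ does not appear.

For labels with $np_j\ge1$ we can therefore take $\rho_j=p_j$ and $w_j=O(1/(mp_j))$. Each other label changes $\Phi$ by at most $1/m$. Give these labels $w_j=0$ and $\rho_j=1$, and set $\omega(t)=t+|\{j:np_j<1\}|/m$. □

Part (i) covers the Matthews correlation and the G-mean (with its square root) when $0<p<1$. Neither is $p$-Lipschitz.

## 3. Equivalence for Any Number of Labels

We first show that seeing the test set barely enlarges the set of attainable confusion matrices, and deduce the equivalence. We then examine its limits. Proofs not given here are in the Appendix.

### 3.1. The Rate of Equivalence

Define
$$\Gamma=\sup_{|a_j|,|b_j|\le w_j}(P_n-P)f_\theta,\qquad \Pi=\sum_jw_j|\tilde p_j-p_j|.$$

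**Lemma 1.** *For every $\boldsymbol x$ and every $\boldsymbol s\in\mathcal S^n$, some $c\in\mathcal K$ satisfies $d(c,\tilde c(\boldsymbol s))\le\Gamma+\Pi$. Moreover,*
$$\mathbb E\,\Gamma\le C\sum_jw_j\sqrt{p_j/n}.$$

**Remark 1.** The right side has the order of the usual variance bound for $\mathbb E\,\Pi$, the error in merely estimating the priors. Coupling the labels thus costs only a constant. In comparison, vector contraction (Maurer, 2016a) introduces the Euclidean Lipschitz constant $\sqrt{k_+}$ of the top-$k_+$ sum.

The next lemma controls all extensions at once.

**Lemma 2.** *Let $U=\sup_{h\in\mathcal H}d(c(h),\tilde c(h))$. With no budget, $\mathbb E\,U\le C\varepsilon$. With any budget, $\mathbb E\,U\le C\varepsilon'$, where*
$$\varepsilon'=\varepsilon+\Big(\max_jw_j\Big)\sqrt{\frac{mk_+}{n}}\,\log^{3/2}(2n).$$

**Remark 2.** Schultheis et al. (2024) obtain uniform convergence for these classifiers from a per-label VC bound that grows with $m$. For $w_j=1/m$, Lemma 2 gives $O(\log^{3/2}(2n)/\sqrt n)$ regardless of $m$, although the class has $2m$ parameters.

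**Theorem 1.** *Let $\Phi$ be $(w,\rho,\omega)$-regular. For every distribution, every $n$ and $m$, and every budget, the following hold.*

*(a) The optimal values are close:*
$$\mathbb E\,|\mathrm{ETU}^*-\mathrm{PU}^*|\le\omega(C\varepsilon).$$

*(b) The PU optimum is nearly ETU-optimal:*
$$\mathbb E\,[\mathrm{ETU}^*-\mathrm{ETU}(h^*)]\le2\omega(C\varepsilon).$$

*(c) The ETU optimum is nearly PU-optimal. If $h$ is the output of Algorithm 1 (Section 4) on $\boldsymbol s^*$, then*
$$\mathbb E\,[\mathrm{PU}^*-\mathrm{PU}(h)]\le2\omega(C\varepsilon).$$

*(d) The bound in (c) also holds for every extension $h$ of $\boldsymbol s^*$ when there is no budget. With a budget, it holds for every extension with $\varepsilon'$ in place of $\varepsilon$.*

*If $\|w\|_1\sqrt{\log(1/\delta)/n}$ is added to $\varepsilon$ and $\varepsilon'$, then (a), (b) and (d) hold without the expectation, with probability at least $1-\delta$.*

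**Corollary 1 (Binary classification).** *Let $m=1$, with no budget and an arbitrary distribution. If $\Phi$ is $p$-Lipschitz, then with probability at least $1-\delta$ the gaps in (a), (b) and (d) are at most $CL_p\sqrt{\log(2/\delta)/n}$. If $\Phi$ is only continuous at every point of $\mathcal K$, they tend to zero in probability.*

**Remark 3.** This contains Theorem 1 of Dembczyński et al. (2017). There, $\eta(x)$ has a density and $\Phi$ is TP monotonic, that is, increasing in $u$. For each $v$, a deterministic threshold then maximizes $u$ among all randomized classifiers with that $v$. Hence their PU optimum is also optimal in our sense. Their test inputs are almost surely distinct, and their ETU optimum is a threshold classifier, so it is an extension of some $\boldsymbol s^*$.

**Corollary 2 (Rare labels).** *For the metrics of Proposition 1(ii), the expected gaps in (a), (b) and (c) are $O(R_n)$ under every budget. With no budget, so is the gap in (d).*

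*Conversely, let $n\to\infty$, and let $m$, the budget and the priors vary with $n$, subject to $p_j>0$ and $k_-\le\sum_jp_j\le k_+$. The gap in (a) tends to zero uniformly over distributions with these priors if and only if $R_n\to0$.*

*Proof.* The upper bounds follow from Theorem 1 and Proposition 1.

For the converse, $(p_j)_j\in\operatorname{conv}\mathcal S$, so some random $y\in\mathcal S$ has these marginals. Take $x=y$. Then $\mathrm{PU}^*=1$. A label absent from the test set scores zero, so the gap is $\frac1m\sum_j(1-p_j)^n$. If $R_n\not\to0$, there is a $K$ such that, along a subsequence, a fixed positive fraction of the labels has $np_j\le K$. For these labels, $(1-p_j)^n\ge(1-K/n)^n\to e^{-K}$. □

The condition $R_n\to 0$ says that all but a vanishing fraction of the labels have a growing expected number of positives. This growth may be arbitrarily slow compared with that of $m$.

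### 3.2. Finite Sample Limits

The quantity $\varepsilon$ cannot be improved for any profile of weights, scales and priors, even among monotonic metrics.

**Theorem 2.** *Fix $n\ge2$ and any weights, priors and scales as in Section 2.2. Put $v_j^\circ=\lfloor n\min\{\rho_j,\frac12\}\rfloor/n$. Consider any budget with $k_-\le\sum_jv_j^\circ\le k_+$; this includes having no budget. There are a distribution with these priors and a metric, nondecreasing in each $u_j$ and regular with $\omega(t)=t$, such that every PU-optimal classifier satisfies*
$$\mathbb E\,[\mathrm{ETU}^*-\mathrm{ETU}(h^*)]\ge\varepsilon/160 .$$

The order $n^{-1/2}$ in (c) is also unavoidable. Kotłowski et al. (2026, Theorem 4.4) prove such a PU lower bound, for regularized precision, against every method that has $n$ examples and knows $\eta$.

Since $\varepsilon$ is a sum over labels, one might expect Theorem 1 to hold however the labels are coupled. It does not.

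**Theorem 3.** *For every $n$ there are a number of labels $m$, a set of allowed predictions $\mathcal S'\subset\{0,1\}^m$ and a distribution such that the metric*
$$\Phi=\frac1m\sum_j\Big(\big|u_j-\tfrac12p_j\big|-4(v_j-u_j)\Big)$$
*has $\mathrm{ETU}^*-\mathrm{PU}^*\ge1/8$ on every test set of size $n$.*

This metric is increasing in each $u_j$, and it is regular with $\omega(t)=t$ and $\varepsilon=5/\sqrt n$.

## 4. Algorithm: From Test Predictions to a Classifier

Under a budget, the bound for an arbitrary extension involves the largest weight. With $n$ further unlabeled inputs we can avoid this loss. Algorithm 1 adjusts the scores so that its average predictions reproduce the statistics of $\boldsymbol s$.

The algorithm is an instance of the reduction from approachability to online learning (Abernethy et al., 2011), with coordinate-wise adaptive steps (McMahan & Streeter, 2010; Duchi et al., 2011). Lemma 1 supplies what that reduction needs: the target is nearly attainable on the population, however it was chosen from the test set.

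**Algorithm 1** (Matching the test statistics)

1. Input: $\tilde c(\boldsymbol s)$, $w$, $\rho$, and fresh i.i.d. inputs $x_1',\dots,x_n'$.
2. Set the target $\tau=(\tilde u_j,\tilde v_j)_j$ and the radii $W=\big(w_j,\ w_j\rho_j/\max\{\rho_j,\tilde v_j\}\big)_j$. Start from $\theta_1=0$.
3. For $t=1,\dots,n$:
   - Compute $\zeta_t=\big(h_{\theta_t,j}(x_t')\eta_j(x_t'),\ h_{\theta_t,j}(x_t')\big)_j$ and $g_t=\tau-\zeta_t$.
   - For each of the $2m$ coordinates $e$, let $\theta_{t+1,e}$ be $\theta_{t,e}+W_e\,g_{t,e}/(\sum_{t'\le t}g_{t',e}^2)^{1/2}$ clipped to $[-W_e,W_e]$, with $0/0=0$.
4. Return $\bar h=\frac1n\sum_th_{\theta_t}$.

Each round takes $O(m\log m)$ operations once $\eta(x_t')$ is available.

**Lemma 3.** *For any $\boldsymbol s\in\mathcal S^n$ chosen as a function of $\boldsymbol x$, we have $\mathbb E\,d(c(\bar h),\tilde c(\boldsymbol s))\le C\varepsilon$.*

## 5. Conclusions and Open Questions

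The equivalence of PU and ETU requires neither monotonicity nor a density. It holds for any number of labels under a cardinality budget, at a rate that is sharp up to a constant.

Two questions remain. For arbitrary extensions under a budget, we do not know whether $\varepsilon'$ is optimal. Also, our multiclass results cover metrics of the diagonal and the margins of the confusion matrix. The sharp rate for metrics of all $m^2$ entries is not addressed here.

## Appendix A. Proof of Lemma 1

We write $f_\theta$ as an integral over score levels. At each level, the budget acts by clipping a single count, which is a sum over labels. We first show that clipping at an arbitrary point costs only a constant.

### A.1. A Clipping Inequality

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and write $G(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$. Define
$$\phi_r(t)=\min\{r,t\}-\min\{r,0\},$$
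applied coordinate-wise to vectors.

**Lemma 4.** *Let $T\subset\mathbb R^n$ be finite, with $\|t\|_2\le R$ for all $t\in T$. Let $T'=\{\phi_r(t):t\in T,\ r\in\mathbb R\}$. Then $G(T')\le C(G(T)+R)$.*

*Proof.* As in the chain rule of Maurer (2016b), we use Talagrand's majorizing measure theorem (Vershynin, 2018, Theorem 8.6.1). It states that $G(T)$ is within absolute constant factors of
$$\gamma_2(T)=\inf\,\sup_{t\in T}\sum_{\ell\ge0}2^{\ell/2}\operatorname{dist}(t,T_\ell).$$
The infimum is over subsets $T_\ell\subset T$ with $|T_0|=1$ and $|T_\ell|\le2^{2^\ell}$.

As $r$ increases, $\phi_r(t_i)$ moves monotonically from $0$ to $t_i$. Hence, for $r\le r'$,
$$\|\phi_{r'}(t)-\phi_r(t)\|_2^2\le\|\phi_{r'}(t)\|_2^2-\|\phi_r(t)\|_2^2 .$$
So the $N$ points of the curve $r\mapsto\phi_r(t)$ with squared norms $i\|t\|_2^2/N$, for $1\le i\le N$, form an $R/\sqrt N$-net of that curve.

Given $(T_\ell)$, let $T_0'=\{0\}$. Let $T'_{\ell+1}$ be the union of these nets over $t\in T_\ell$, with $N=2^{2^\ell}$. Then $|T'_{\ell+1}|\le2^{2^{\ell+1}}$. Since $\phi_r$ is 1-Lipschitz,
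$$\operatorname{dist}(\phi_r(t),T'_{\ell+1})\le\operatorname{dist}(t,T_\ell)+R\,2^{-2^{\ell-1}} .$$
Summing gives $\gamma_2(T')\le\sqrt2\,\gamma_2(T)+CR$. □

### A.2. The Main Argument

Let $\Theta=\{\theta:|a_j|,|b_j|\le w_j\text{ for all }j\}$.

**Step 1: duality.** We compare support functions, as in laws of large numbers for random sets (Artstein & Vitale, 1975). We have $\max_{c\in\mathcal K}\sum_j(a_ju_j+b_jv_j)=Pf_\theta$ and $\sum_j(a_j\tilde u_j+b_j\tilde v_j)\le P_nf_\theta$. The minimax theorem gives
$$\min_{c\in\mathcal K}\sum_jw_j\big(|\tilde u_j-u_j|+|\tilde v_j-v_j|\big)=\max_{\theta\in\Theta}\Big[\sum_j(a_j\tilde u_j+b_j\tilde v_j)-Pf_\theta\Big]\le\Gamma .$$
This proves the first claim.

Let $f_\theta^\circ=\max_{s\in\mathcal S}\sum_js_jb_j$. This is constant in $x$, so subtracting it does not change $\Gamma$. Gaussian symmetrization yields
$$\mathbb E\,\Gamma\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{\theta\in\Theta}\sum_ig_i\big(f_\theta(x_i)-f^\circ_\theta\big).\tag{1}$$
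From now on, condition on $\boldsymbol x$ and put $\nu_j=\sum_i\eta_j(x_i)$.

**Step 2: score levels.** Order the scores as $z_{(1)}\ge\dots\ge z_{(m)}$, and let $N(\lambda)=|\{j:z_j>\lambda\}|$. Then
$$\begin{aligned}
f_\theta&=\sum_{\ell\le k_+}(z_{(\ell)})_+-\sum_{\ell\le k_-}(-z_{(\ell)})_+\\
&=\int_0^\infty\min\{k_+,N(\lambda)\}\,d\lambda+\int_{-\infty}^0\big(\min\{k_-,N(\lambda)\}-k_-\big)\,d\lambda .
\end{aligned}$$
The same formula holds for $f^\circ_\theta$ with scores $b_j$.

Define vectors $D_j=D_j(\theta,\lambda)\in\mathbb R^n$ and their sum by
$$D_{j,i}=\mathbb 1_{z_j(x_i)>\lambda}-\mathbb 1_{b_j>\lambda},\qquad D=\sum_jD_j .$$
Let $r=k_\pm-|\{j:b_j>\lambda\}|$, where $\pm$ is the sign of $\lambda$. Subtracting the two formulas gives
$$\sum_ig_i\big(f_\theta(x_i)-f_\theta^\circ\big)=\int\langle g,\phi_r(D)\rangle\,d\lambda .\tag{2}$$

Put $q_j=\|D_j\|_1$. We use three facts.

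- The map $t\mapsto\mathbb 1_{a_jt+b_j>\lambda}$ is monotone. So $D_j$ is, up to sign, the indicator of the first $q_j$ instances in a fixed ordering by decreasing $\eta_j$.
- $D_j=0$ unless $j$ belongs to $I_\lambda=\{j:\nu_j>0,\ |\lambda|\le2w_j\}$.
- $\int q_j\,d\lambda=|a_j|\nu_j\le w_j\nu_j$.

Define
$$A(\lambda)=\sum_{j\in I_\lambda}\sqrt{\nu_j},\qquad B(\theta,\lambda)=\sum_{j\in I_\lambda}\frac{q_j}{\sqrt{\nu_j}} .$$
Then, for every $\theta\in\Theta$,
$$\int A\,d\lambda=4\sum_jw_j\sqrt{\nu_j},\qquad\int B\,d\lambda\le\sum_jw_j\sqrt{\nu_j}.\tag{3}$$

**Step 3: one level.** We subtract $B$ as an offset, in the spirit of Liang et al. (2015). This preserves the dependence on the priors when the supremum is moved inside the integral. We claim that for every $\lambda$,
$$\mathbb E_g\sup_{\theta\in\Theta}\big[\langle g,\phi_r(D)\rangle-B\big]\le CA .\tag{4}$$

The claim is trivial if $A=0$, so assume $A>0$. For $t\ge1$, let $T_t=\{D(\theta,\lambda):\theta\in\Theta,\ B(\theta,\lambda)\le tA\}$. This is a finite set containing $0$. By Cauchy–Schwarz, its elements satisfy
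$$\|D\|_2\le\sum_{j\in I_\lambda}\sqrt{q_j}\le\sqrt{AB}\le A\sqrt t .$$

Let $S_q$ be a standard Gaussian random walk and let $\gamma>0$. The martingale $e^{2\gamma(S_q-\gamma q)}$ shows that $\mathbb P(\max_q(S_q-\gamma q)\ge z)\le e^{-2\gamma z}$. Hence
$$\mathbb E\max_{q\ge0}(|S_q|-\gamma q)\le1/\gamma .$$
By the first fact above, $\langle g,D_j\rangle$ is, up to sign, such a walk at time $q_j$. Taking $\gamma=(t\nu_j)^{-1/2}$ for label $j$ and summing over labels gives
$$G(T_t)\le\sum_{j\in I_\lambda}\sqrt{t\nu_j}+\frac{tA}{\sqrt t}=2A\sqrt t .$$

Let $V_t=\sup\{\langle g,\phi_{r'}(D)\rangle:D\in T_t,\ r'\in\mathbb R\}\ge0$. Lemma 4 gives $\mathbb EV_t\le CA\sqrt t$. Also $V_t$ is $A\sqrt t$-Lipschitz in $g$, so Gaussian concentration gives $\mathbb EV_t^4\le CA^4t^2$.

Split $\Theta$ into the region $B\le A$ and the regions $2^{\ell-1}A<B\le2^\ell A$ for $\ell\ge1$. Using $(V-z)_+\le V^4/z^3$, the left side of (4) is at most
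$$\mathbb EV_1+\sum_{\ell\ge1}\mathbb E\big(V_{2^\ell}-2^{\ell-1}A\big)_+\le CA+\sum_{\ell\ge1}\frac{CA^44^\ell}{8^{\ell-1}A^3}\le CA .$$

**Step 4: integration.** By (2), (3) and (4),
$$\mathbb E_g\sup_{\theta\in\Theta}\sum_ig_i\big(f_\theta(x_i)-f_\theta^\circ\big)\le\sup_{\theta\in\Theta}\int B\,d\lambda+C\int A\,d\lambda\le C\sum_jw_j\sqrt{\nu_j}.$$
Substitute this into (1) and use $\mathbb E\sqrt{\nu_j}\le\sqrt{np_j}$. □

## Appendix B. Proof of Lemma 2

Since $\operatorname{Var}\eta_j\le p_j\le\rho_j$, we have $\mathbb E\,\Pi\le\varepsilon$. It remains to treat the coordinates $u_j$ and $v_j$.

### B.1. No Budget

Let $\mathcal I$ be a nested family of sets with union $I_*$, and let $f$ be bounded. Symmetrization and Doob's $L^2$ inequality give
$$\mathbb E\sup_{I\in\mathcal I}|(P_n-P)f\mathbb 1_I|\le4\sqrt{P(f^2\mathbb 1_{I_*})/n}.\tag{5}$$

With no budget, $h_{\theta,j}$ is the indicator of an upper or a lower level set $I$ of $\eta_j$. These sets form two nested families. Taking $f=\eta_j$ in (5) bounds the expected supremum of $|\tilde u_j-u_j|$ by $8\sqrt{p_j/n}$. By convexity, this also covers mixtures.

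For $v_j$, let
$$Z_j=\sup_I\frac{|(P_n-P)\mathbb 1_I|}{\rho_j+P(I)} .$$
Within either family, the sets with $P(I)\le2^\ell\rho_j$ have a union of probability at most $2^\ell\rho_j$. Applying (5) with $f=1$ at each scale gives
$$\mathbb EZ_j\le\sum_{\ell\ge0}\frac{8\sqrt{2^\ell\rho_j/n}}{2^{\ell-1}\rho_j}\le\frac C{\sqrt{n\rho_j}} .$$
The inequality $|\tilde v_j-v_j|\le Z_j(\rho_j+v_j)$ is preserved under mixtures. So the $v_j$ term of $d$ is at most $2w_j\rho_jZ_j$ on all of $\mathcal H$. Summing over $j$ gives $\mathbb E\,U\le C\varepsilon$.

### B.2. Any Budget

Let $\kappa=k_+/m$. For $\xi=(\theta,\alpha,\beta)$ with $\alpha,\beta\in\{\pm1\}^m$, define
$$e_j(x)=\alpha_j\eta_j(x)+\beta_j\in[-2,2],\qquad Q_\xi(x)=\frac1m\sum_jh_{\theta,j}(x)e_j(x).$$
By convexity,
$$U\le\Pi+m\Big(\max_jw_j\Big)\sup_\xi(P_n-P)Q_\xi .$$
Let $\sigma_i$ be independent random signs. By symmetrization, it suffices to show that for every fixed $\boldsymbol x$,
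$$\mathbb E_\sigma\sup_\xi\sum_i\sigma_iQ_\xi(x_i)\le C\sqrt{n\kappa}\,\log^{3/2}(2n).\tag{6}$$
We apply Maurey's sampling method (Pisier, 1981) to the labels.

**Sampling labels.** Draw $J_1,J_2,\dots$ independently and uniformly from $\{1,\dots,m\}$. Fix $\xi$ and $x$. Sort the first $r$ draws by decreasing score, breaking ties by label index and then by draw index. Let $M$ be the number of these draws with nonnegative score, and let $M'$ be $M$ clipped to $[rk_-/m,\ rk_+/m]$.

Define $Q^r_\xi(x)$ as $1/r$ times the sum of $e_{J_t}(x)$ over the first $M'$ sorted draws. The last draw is counted fractionally if $M'$ is not an integer.

The draws whose labels are selected by $h_\theta(x)$ form an initial segment of this order. Its length $N$ is binomial, with variance at most $r\kappa$. The number $M'$ lies between $N$ and $\mathbb EN$, as three cases show.

- If the number of labels with nonnegative score is in $[k_-,k_+]$, then $M=N$ and $\mathbb EN$ lies in the clipping interval.
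- If it exceeds $k_+$, then $M\ge N$ and $\mathbb EN$ is the upper endpoint.
- If it is below $k_-$, then $M\le N$ and $\mathbb EN$ is the lower endpoint.

Therefore $Q^r_\xi(x)$ differs by at most $2|N-\mathbb EN|/r$ from $\frac1r\sum_{t\le r}h_{\theta,J_t}(x)e_{J_t}(x)$. This average has mean $Q_\xi(x)$ and variance at most $4\kappa/r$. Consequently,
$$\mathbb E_J\big(Q_\xi^r(x)-Q_\xi(x)\big)^2\le16\kappa/r .\tag{7}$$

**Telescoping.** View functions as vectors of their values on $\boldsymbol x$. Let $L=\lceil\log_2n\rceil$, $Y^0_\xi=Q^1_\xi$, and $Y_\xi^\ell=Q_\xi^{2^\ell}-Q_\xi^{2^{\ell-1}}$ for $1\le\ell\le L$. By (7) and $|Q_\xi|\le2\kappa$,
$$\mathbb E_J\|Y_\xi^\ell\|_2^2\le100\,n\kappa\,2^{-\ell},\qquad\Big\|Q_\xi-\sum_{\ell=0}^L\mathbb E_JY^\ell_\xi\Big\|_1\le4\sqrt{n\kappa}.\tag{8}$$

Fix $J$ and put $r=2^\ell\le2n$. The vector $Y_\xi^\ell$ is determined by at most $2r$ entries of $(\alpha,\beta)$, together with the signs of the sampled scores and of their pairwise differences at each $x_i$. These are the signs of at most $nr^2$ linear forms in at most $2r$ variables.

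An arrangement of $q$ hyperplanes in $\mathbb R^{2r}$ has at most $\sum_{i\le 2r}2^i\binom qi\le(2q+1)^{2r}$ faces. So, as $\xi$ varies, $Y_\xi^\ell$ takes at most $\exp(C2^\ell\log(2n))$ values.

For a finite set $\mathcal Y\subset\mathbb R^n$ and $\gamma>0$, the exponential moment bound for random signs gives
$$\mathbb E_\sigma\max_{Y\in\mathcal Y}\Big(\langle\sigma,Y\rangle-\frac\gamma2\|Y\|_2^2\Big)\le\frac{\log|\mathcal Y|}{\gamma}.$$
By Jensen's inequality and (8),
$$\begin{aligned}
\mathbb E_\sigma\sup_\xi\langle\sigma,\mathbb E_JY_\xi^\ell\rangle
&\le\mathbb E_J\mathbb E_\sigma\sup_\xi\Big(\langle\sigma,Y^\ell_\xi\rangle-\frac\gamma2\|Y^\ell_\xi\|_2^2\Big)+\frac\gamma2\sup_\xi\mathbb E_J\|Y_\xi^\ell\|_2^2\\
&\le\frac{C2^\ell\log(2n)}\gamma+50\gamma n\kappa2^{-\ell}.
\end{aligned}$$
Optimizing $\gamma$ gives $C\sqrt{n\kappa\log(2n)}$. Summing over the $L+1$ levels and adding the remainder from (8) proves (6). □

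## Appendix C. Proof of Lemma 3

Condition on $\boldsymbol x$. Projected gradient ascent on $[-W_e,W_e]$ with nonincreasing steps $\gamma_t$ has regret at most $2W_e^2/\gamma_n+\frac12\sum_t\gamma_tg_{t,e}^2$. For the steps in Algorithm 1, this is at most $3W_e(\sum_tg_{t,e}^2)^{1/2}$. Summing over coordinates,
$$\sum_eW_e\Big|\sum_tg_{t,e}\Big|\le\sum_t\langle\theta_t,g_t\rangle+3\sum_eW_e\Big(\sum_tg_{t,e}^2\Big)^{1/2}.\tag{9}$$

We have $\theta_t\in\Theta$, $\langle\theta_t,\tau\rangle\le P_nf_{\theta_t}$ and $\langle\theta_t,\zeta_t\rangle=f_{\theta_t}(x_t')$. Since $x_t'$ is independent of $\theta_t$, it follows that $\mathbb E\langle\theta_t,g_t\rangle\le\Gamma$.

Let $\mu=\frac1n\sum_t\mathbb E[\zeta_t\mid x'_1,\dots,x'_{t-1}]$. This is the $(u,v)$ part of $c(\bar h)$. Put $\delta_e=\mathbb E|\mu_e-\tau_e|$, so that $\mathbb E\mu_e\le\tau_e+\delta_e$. Orthogonality of martingale differences and the bound $g_{t,e}^2\le\tau_e+\zeta_{t,e}$ give, respectively,
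$$\mathbb E\Big|\frac1n\sum_t\zeta_{t,e}-\mu_e\Big|\le\sqrt{\frac{\tau_e+\delta_e}n},\qquad\mathbb E\sum_tg_{t,e}^2\le n(2\tau_e+\delta_e).$$
Combining these with (9),
$$\sum_eW_e\delta_e\le\Gamma+4\sum_eW_e\sqrt{\frac{2\tau_e+\delta_e}n}\le\Gamma+\sum_eW_e\Big(4\sqrt{\frac{2\tau_e}n}+\frac{\delta_e}2+\frac8n\Big).$$
Hence
$$\sum_eW_e\delta_e\le2\Gamma+C\sum_eW_e\Big(\sqrt{\frac{\tau_e}{n}}+\frac1n\Big).$$

For the two coordinates of label $j$, the product $W_e\sqrt{\tau_e}$ is at most $w_j\sqrt{\tilde p_j}$ and $w_j\sqrt{\rho_j}$, respectively. Also $1/n\le\sqrt{\rho_j/n}$. Finally,
$$d(c(\bar h),\tilde c(\boldsymbol s))\le\Pi+\sum_eW_e|\mu_e-\tau_e| .$$
Average over $\boldsymbol x$ and apply Lemma 1. □

## Appendix D. Proof of Theorem 1

Let $\Lambda=2\sum_jw_j\sqrt{\tilde p_j/n}$, so that $\mathbb E\Lambda\le2\varepsilon$. Given $\boldsymbol x$ and $\boldsymbol s$, both $\hat u_j$ and $\hat p_j$ have variance at most $\tilde p_j/n$, and $\hat v_j=\tilde v_j$. Regularity and Jensen's inequality therefore give, for all $c\in\mathcal K$ and $\boldsymbol s\in\mathcal S^n$,
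$$|\mathrm{ETU}(\boldsymbol s)-\Phi(c)|\le\omega\big(d(c,\tilde c(\boldsymbol s))+\Lambda\big).\tag{10}$$
Apply (10) to $\boldsymbol s^*$ and the point $c$ supplied by Lemma 1:
$$\mathrm{ETU}^*\le\mathrm{PU}^*+\omega(\Gamma+\Pi+\Lambda).\tag{11}$$

Next, let $\boldsymbol s$ be the random predictions of $h^*$, and put $\Delta=\mathbb E[d(c(h^*),\tilde c(\boldsymbol s))\mid\boldsymbol x]$. The pairs $(x_i,s_i)$ are i.i.d. So $\tilde u_j,\tilde v_j,\tilde p_j$ are unbiased for the coordinates of $c(h^*)$, with variances at most $p_j/n$, $v_j/n$ and $p_j/n$. Since $\rho_j\sqrt{v_j}/\max\{\rho_j,v_j\}\le\sqrt{\rho_j}$, we get $\mathbb E\Delta\le3\varepsilon$. By (10) and Jensen's inequality,
$$\mathrm{ETU}^*\ge\mathrm{ETU}(h^*)\ge\mathrm{PU}^*-\omega(\Delta+\Lambda).\tag{12}$$

Put $Z=\Gamma+\Pi+\Lambda+\Delta$, so that $\mathbb EZ\le C\varepsilon$. By (11) and (12), the gaps in (a) and (b) are at most $\omega(Z)$ and $2\omega(Z)$. Concavity of $\omega$ proves both parts.

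For any classifier $h$, including one that depends on the data, (12) and (10) give
$$\begin{aligned}
\mathrm{PU}^*-\mathrm{PU}(h)&=\big[\mathrm{PU}^*-\mathrm{ETU}^*\big]+\big[\mathrm{ETU}(\boldsymbol s^*)-\Phi(c(h))\big]\\
&\le2\omega\big(Z+d(c(h),\tilde c(\boldsymbol s^*))\big).
\end{aligned}$$
Lemma 3 now proves (c). For an extension, $d(c(h),\tilde c(\boldsymbol s^*))\le U$, so Lemma 2 proves (d).

For the high-probability statement, note that $v'\mapsto\rho|v-v'|/\max\{\rho,v,v'\}$ is 1-Lipschitz and that $|f_\theta|\le2\|w\|_1$ on $\Theta$. Changing one $x_i$ changes $\sqrt{\tilde p_j/n}$ by at most $1/n$. It therefore changes each of $\Gamma,\Pi,\Lambda,\Delta$ and $U$ by at most $4\|w\|_1/n$. McDiarmid's inequality, applied to $Z$ and to $Z+U$, completes the proof. □

## Appendix E. Proofs of the Lower Bounds

### E.1. Proof of Theorem 2

Write $\pi_j$ for the prescribed priors, and let $\eta_j\equiv\pi_j$. Define
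$$\psi_j(v)=\min\{|v-v_j^\circ|,\rho_j\},\qquad\Phi=\frac13\sum_jw_j\big(u_j-\pi_jv_j-\psi_j(v_j)\big).$$
The function $\psi_j$ is 1-Lipschitz and is constant for $v\ge2\rho_j$. Hence
$$|\psi_j(v)-\psi_j(v')|\le\big|\min\{v,2\rho_j\}-\min\{v',2\rho_j\}\big|\le\frac{2\rho_j|v-v'|}{\max\{\rho_j,v,v'\}} .$$
Together with $\pi_j\le\rho_j$, this shows that $\Phi$ is regular with $\omega(t)=t$.

The terms $u_j-\pi_jv_j$ contribute zero to both utilities. The constant classifier $h\equiv v^\circ$ gives $\mathrm{PU}^*=0$. Every PU optimum therefore has $v_j=v_j^\circ$ whenever $w_j>0$.

Now deal $nv_j^\circ$ copies of each label cyclically to the $n$ test instances, one label after another. No instance receives a label twice, and the numbers of labels received differ by at most one. These predictions respect the budget, so $\mathrm{ETU}^*=0$.

Under a PU optimum, for $w_j>0$, the count $n\hat v_j$ is binomial with parameters $n$ and $v_j^\circ$. Since $\max\{1/n,\rho_j/4\}\le v_j^\circ\le1/2$, its variance satisfies $\sigma^2\ge\max\{1/2,\ n\rho_j/8\}$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$.

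By the Paley–Zygmund inequality, this count deviates from its mean by at least $\sigma/2$ with probability at least $9/80$. On that event, $\psi_j(\hat v_j)\ge\sqrt{\rho_j/(32n)}$. The expected regret is thus at least
$$\frac13\cdot\frac9{80}\cdot\frac{\varepsilon}{\sqrt{32}}\ge\frac{\varepsilon}{160}.\qquad\square$$

### E.2. Proof of Theorem 3

Let $x$ be uniform on $X=\{1,\dots,16n\}$, and let $\mathcal T$ be the family of $n$-element subsets of $X$. Index the labels by pairs $j=(\alpha,\beta)\in\{0,1\}^X\times\{0,1\}^{\mathcal T}$, and set $y_j=\alpha_x$. Let $\mathcal S'$ consist of the vectors
$$s^{T,x'}_{(\alpha,\beta)}=\alpha_{x'}\beta_T,\qquad T\in\mathcal T,\quad x'\in T .$$
Averaging over labels is the same as taking all entries of $\alpha$ and $\beta$ to be independent fair bits.

Given a test set, choose a $T$ containing it and predict $s^{T,x_i}$ on $x_i$. Then $\hat u_j=\hat v_j=\beta_T\hat p_j$. The utility is the average of $\hat p_j/2$, which is $1/4$. So $\mathrm{ETU}^*\ge1/4$.

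A classifier chooses a possibly random pair $(T,x')$ given $x$. Let $q=\mathbb P(x'\ne x)$. The label average of $v_j-u_j=\mathbb E[\alpha_{x'}\beta_T(1-\alpha_x)]$ is $q/8$. Next,
$$u_j-\tfrac12p_j=\mathbb E\big[\alpha_x(\alpha_{x'}\beta_T-\tfrac12)\big].$$
The event $x'\ne x$ contributes at most $q/2$ in absolute value. The event $x'=x$ contributes $\sum_T(\beta_T-\frac12)\mu_T(\alpha)$, where
$$\mu_T(\alpha)=\mathbb E\big[\alpha_x\,\mathbb 1_{x'=x,\ T\text{ is chosen}}\big].$$
We have $0\le\mu_T\le\mathbb P(x\in T)=1/16$ and $\sum_T\mu_T\le1$. Averaged over $\beta$, the absolute value of this second contribution is thus at most $\frac12(\sum_T\mu_T^2)^{1/2}\le1/8$.

Every classifier therefore has population utility at most $\frac18+\frac q2-4\cdot\frac q8=\frac18$. □
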